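# Context-Aware Multi-Agent Coordination with Optimal Regret at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loosely coupled agents that act repeatedly on side information face a multi-agent contextual bandit problem. Lin, He and An bounded its regret in terms of the covering numbers of the context spaces, multiplied by $\log T$. We improve their theorem without adding assumptions. First, covering numbers are replaced by a facility location cost of the contexts that actually arrive, which can be polynomially smaller. Second, the factor $\log T$ disappears, and the confidence level enters only through an additive term that does not depend on the context spaces. In dimension $d$, with fixed action sets, the regret is $O(T^{(d+1)/(d+2)})$ with probability $1-\exp(-T^{d/(d+2)})$. Third, the algorithm is deterministic and makes one call to variable elimination per round. Finally, we prove matching lower bounds. For oblivious contexts and independent scores, they determine the minimax regret up to universal constants for all coordination graphs, metric spaces, horizons and failure probabilities $\delta\le1/8$. On each individual context sequence, the bound is optimal up to a factor of the order of the doubling dimension.

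**Keywords:** Multi-agent contextual bandit · Loose couplings · High-probability regret · Facility location

## 1 Introduction

In repeated coordination, $n$ agents observe contexts and choose a joint action. The utility is a sum of local terms that depend on the agents' unknown mean scores. Let $K_i$ be the number of actions of agent $i$, and let $w_i$ bound the sensitivity of the utility to its score. Let $N_r(\mathcal X_i)$ be the number of balls of radius $r/2$ needed to cover its context space. The main theorem of Lin, He and An [13] states that, with probability at least $1-2nT^{-2}$, their algorithm MACUCB satisfies

$$Reg_T\le 2\sum_i w_i\inf_{r'\in(0,1)}\Big(7r'T+28K_i\log T\sum_{r=2^{-k}\in(r',1]}\frac{N_r(\mathcal X_i)}{r}\Big).\tag{1}$$

This bound pays for the whole context space, however rarely some parts are visited. It also pays for high confidence separately in every ball.

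Earlier work addresses these losses in part. Contextual zooming [19] and its combinatorial counterpart [15], which refines the uniform partition of [7], exploit large gaps and benign arrivals. Their worst-case bounds retain logarithmic or $T^\epsilon$ factors. Slivkins [19] also treats outliers through a relaxed covering number. For one agent with random contexts, Perchet and Rigollet [16] avoid $\log T$ in expectation. Suk and Kpotufe [20] adapt to the local density of contexts, but the confidence level multiplies their leading term. Without contexts, MOSS [2] and CMOSS [22] remove $\log T$ in expectation, and running MOSS on a fixed net does the same for one agent with oblivious contexts. Light regret tails for ordinary bandits are studied in [18]. The contextual semi-bandit bounds of [17] concern additive utilities. To our knowledge, no earlier bound is both sharp on each context sequence and additive in the confidence level, even for one agent.

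We make three contributions. First, an online partition of the contexts is shown to cost at most a constant times the best partition in hindsight, in any metric space. Second, a bonus for the time since an action was last played lets all balls share one confidence budget. Together these give Theorem 1, whose bound never exceeds a universal constant times (1). Third, Theorems 3 and 4 show that the resulting terms are necessary.

## 2 Motivation Scenario

In the cloudlet rental problem of [13], a context is a pair consisting of recent demand and the current time. Real demand is concentrated on a few typical patterns, with occasional surges.

As a simple model, let $\sqrt T$ contexts form a grid of mesh $T^{-1/4}$ in $[0,1]^2$, and let all other contexts coincide. Bound (1) is of order at least $T^{3/4}$, even if only the visited contexts are covered. A provider who knew the sequence could give up on the grid rounds and learn only at the common context, for regret $O(\sqrt{KT})$. We want this performance on every sequence, without foresight and with very high probability.

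## 3 Problem Description

Agent $i\in[n]$ has an action set $\mathcal A_i$ of size $K_i\ge2$ and a metric space of contexts $(\mathcal X_i,D)$. In round $t$, the agents observe contexts $x_{i,t}$, choose $\mathbf a_t=(a_{i,t})_i$ and observe scores $s_{i,t}\in[0,1]$.

Let $\mathcal H_t$ contain everything determined before the scores of round $t$ are drawn. We assume $\mathbb E[s_{i,t}\mid\mathcal H_t]=\mu_i(a_{i,t},x_{i,t})$ for unknown functions $\mu_i$ with values in $[0,1]$. The scores are called *independent* if, given $\mathcal H_t$, they are independent across agents. We assume this only where stated. Contexts may depend on the past. They are *oblivious* if they are fixed in advance.

**Lipschitz scores.** For all $i,a,x,y$, we have $|\mu_i(a,x)-\mu_i(a,y)|\le D(x,y)$.

**Lipschitz utilities.** The utility $\mathcal F(\mathbf a,\mathbf u)=\sum_j f^j(\mathbf a^j,\mathbf u^j)$ is known. Here $f^j$ depends on the actions and mean scores of a group $\mathcal C^j$, and it is $\alpha$-Lipschitz in each score. Every agent belongs to some group. With $w_i=\alpha|\{j:i\in\mathcal C^j\}|$,

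$$|\mathcal F(\mathbf a,\mathbf u)-\mathcal F(\mathbf a,\mathbf v)|\le\sum_iw_i|u_i-v_i|.\tag{2}$$

These are the assumptions of Theorem 1 in [13], except that the context spaces may be unbounded. We call $\mathcal F$ *aligned* if it depends only on $\mathbf u$ and is non-decreasing in each coordinate. The sum of minima in the experiments of [13] is aligned.

With $\boldsymbol\mu_t(\mathbf a)=(\mu_i(a_i,x_{i,t}))_i$, the regret is

$$Reg_T=\sum_{t=1}^T\Big(\max_{\mathbf a}\mathcal F(\mathbf a,\boldsymbol\mu_t(\mathbf a))-\mathcal F(\mathbf a_t,\boldsymbol\mu_t(\mathbf a_t))\Big).$$

**Facility location cost.** For $\kappa\ge1$, put $\psi_\kappa(k)=\min\{k,\sqrt{\kappa k}\}$ and

$$\Phi_i(\kappa)=\inf\sum_{S}\Big(\psi_\kappa(|S|)+\sum_{t\in S}D(x_{i,t},z_S)\Big).$$

The infimum is over partitions of $[T]$ into clusters $S$ and over centres $z_S\in\mathcal X_i$. Each cluster pays for one bandit problem and for the distances to its centre. Clustering by a cover and applying Cauchy–Schwarz, or using singletons, gives

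$$\Phi_i(\kappa)\le\Psi_i(\kappa):=\min\Big\{T,\ \inf_{r>0}\big(rT+\sqrt{\kappa TN_r(\mathcal X_i)}\big)\Big\}.\tag{3}$$

Throughout, $L=\ln(1/\delta)$ with $\delta\in(0,1)$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 4 Algorithms

### 4.1 Description of FL-UCB

Each agent has an integer parameter $h_i\ge1$ and a parameter $\gamma_i>0$. We drop the index $i$ when discussing one agent. Put

$$\kappa=Kh,\qquad r_\ell=2^{-\ell},\qquad m_\ell=\kappa4^\ell .$$

**Generation rule.** The level $\ell_t$ of round $t$ is the largest $\ell\ge1$ such that at least $m_\ell$ rounds $s\le t$ satisfy $D(x_s,x_t)\le r_\ell$. If there is no such $\ell$, then $\ell_t=0$.

A round of level $\ell\ge1$ joins the oldest non-full ball of level $\ell$ whose centre is within $3r_\ell$ of $x_t$. If there is none, it creates and joins a ball of level $\ell$ centred at $x_t$. A ball $B$ of level $\ell$ has scale $r_B=r_\ell$. It is *full* once $m_B=m_\ell$ rounds have joined it.

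Choosing the level from local counts follows [20], and balls of bounded capacity appear in [19].

**Estimation rule.** At level $0$, set $\hat\mu_t(a)=1/2$ and $U_t(a)=0$ for every action.

Otherwise, let $B$ be the ball joined. Write $r=r_B$ and $\nu=m_B/K=h/r^2$. Let $k_t(a)$ be the number of earlier plays of $a$ in $B$. Let $\hat\mu_t(a)$ be their average score, or $1/2$ if there are none. Set

$$U_t(a)=b(k_t(a))+q_t(a),\qquad b(0)=1,\qquad b(k)=8r(\nu/k)^{3/4}.$$

The *waiting bonus* $q_t(a)$ is the sum of $\gamma/\sqrt s$ over the rounds $s\le t$ of $B$ that follow the last earlier play of $a$ in $B$. If $k_t(a)=0$, the sum runs over all rounds $s\le t$ of $B$.

As in MOSS [2], the bonus $b$ is too small to make all estimates valid at once. The waiting bonus limits how long a bad estimate can keep an action from being played. Recency bonuses go back to [21]. Ours acts as a deterministic form of inverse gap weighting [1].

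**Selection rule.** Play

$$\mathbf a_t\in\operatorname*{argmax}_{\mathbf a}\ \mathcal F\big(\mathbf a,(\hat\mu_{i,t}(a_i))_i\big)+\sum_iw_iU_{i,t}(a_i).\tag{4}$$

### 4.2 Description of VE

The objective in (4) equals $\sum_j\big(f^j+\alpha\sum_{i\in\mathcal C^j}U_{i,t}(a_i)\big)$. Its factors have the same scopes as those of MACUCB. One call to variable elimination [4, 8] therefore maximizes it, at the same cost as in [13].

### 4.3 Extensions

The default tuning is $\gamma_i=\sqrt{L/K_i}$, which does not use the horizon. With independent scores, the agents can also share their confidence budgets. Define

$$W_I=\sum_{i\notin I}w_i^2K_i,\qquad \Lambda(\delta)=\min_{I\subseteq[n]}\Big(T\sum_{i\in I}w_i+\sqrt{TLW_I}\Big).$$

The *shared tuning* takes a minimizing set $I$ and keeps its agents at level $0$ throughout. The other agents use $\gamma_i=w_i\sqrt{L/W_I}$.

## 5 Regret Analysis

**Theorem 1.** *Take $h_i=1$ if the contexts are oblivious or the utility is aligned. In general, take $h_i=\lceil\ln K_i\rceil$. For every $T$, FL-UCB with the default tuning satisfies, with probability at least $1-\delta$,*

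$$\boxed{\,Reg_T\le C\sum_{i=1}^nw_i\Big(\Phi_i(K_ih_i)+\sqrt{K_iT\ln(1/\delta)}\Big).}\tag{5}$$

*The inequality also holds with expectations on both sides.*

The proof uses four lemmas. The first separates the agents. Write $e_{i,t}(a)=|\hat\mu_{i,t}(a)-\mu_i(a,x_{i,t})|$.

**Lemma 1.** *For any joint actions $\mathbf c_1,\dots,\mathbf c_T$,*

$$\sum_t\big(\mathcal F(\mathbf c_t,\boldsymbol\mu_t(\mathbf c_t))-\mathcal F(\mathbf a_t,\boldsymbol\mu_t(\mathbf a_t))\big)\le\sum_iw_iR_i,$$

*where*

$$R_i=\sum_t\big(e_{i,t}(c_{i,t})-U_{i,t}(c_{i,t})+e_{i,t}(a_{i,t})+U_{i,t}(a_{i,t})\big).$$

*Proof of Lemma 1.* In each round, use (2) to replace the means of $\mathbf c_t$ by their estimates. Use (4) to pass from $\mathbf c_t$ to $\mathbf a_t$. Then use (2) to return to the means of $\mathbf a_t$. □

The next three lemmas concern one agent. Write $\Phi=\Phi_i(\kappa)$, and let $T_0$ be the number of rounds of level $0$.

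**Lemma 2.** *For every context sequence, $T_0+\sum_Bm_Br_B\le12\Phi$, where the sum is over all balls created by round $T$.*

*Proof of Lemma 2.* Call a family of sets $\mathcal T_\ell\subseteq[T]$, $\ell\ge1$, *sparse* if, for every $\ell$ and every $z\in\mathcal X$, at most $m_\ell$ rounds $t\in\mathcal T_\ell$ have $D(x_t,z)\le r_\ell/2$. We claim that a sparse family satisfies

$$\sum_{\ell\ge1}r_\ell|\mathcal T_\ell|\le4\Phi.\tag{6}$$

Fix a cluster $S$ with centre $z$, and consider the pairs $(t,\ell)$ with $t\in S\cap\mathcal T_\ell$. Those with $r_\ell<2D(x_t,z)$ contribute at most $4\sum_{t\in S}D(x_t,z)$. The others contribute at most $\sum_{\ell\ge1}r_\ell\min\{|S|,m_\ell\}$. This last sum is at most $|S|$. Splitting it according to whether $m_\ell\le|S|$ gives two geometric sums, each at most $2\sqrt{\kappa|S|}$. It is therefore at most $4\psi_\kappa(|S|)$. Summing over clusters proves (6).

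First take $\mathcal T_\ell=\{t:\ell_t=\ell-1\}$. If $m_\ell$ of these rounds lay within $r_\ell/2$ of one point, the last of them would have level at least $\ell$. So the family is sparse, and $\sum_tr_{\ell_t}\le8\Phi$. This pays for $T_0$ and for all full balls.

Now consider the balls of level $\ell$ that are not full at time $T$. By the generation rule, their centres are more than $3r_\ell$ apart. For each of them, choose $m_\ell$ rounds with contexts within $r_\ell$ of its centre. Such rounds exist because the round that created the ball had level $\ell$. Contexts chosen for different balls are more than $r_\ell$ apart. Hence the chosen sets are disjoint, and their unions $\mathcal T_\ell$ form a sparse family. By (6), the non-full balls contribute at most $4\Phi$. □

We next bound the damage caused by the noise of one action in one ball. Fix the ball parameters $r,m,\nu$, and put

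$$\theta=\gamma/\sqrt T,\qquad \eta=\theta/128,\qquad \bar b(k)=b(k)+8r.$$

For $\xi\in\mathbb R^m$ and $\tau\ge0$, define the *overshoots* and their cost by

$$o_k=\Big(\frac{|\xi_1+\dots+\xi_k|}{k}-\bar b(k)\Big)_+,\qquad 1\le k\le m,$$

$$G_\tau(\xi)=\max_{y\ge0,\ \sum_k y_k\le\tau}\ \sum_k\Big(y_ko_k-\frac{\theta y_k^2}{2}\Big)+\sum_k(o_k-\theta)_+ .\tag{7}$$

The function $G_\tau$ is non-negative, convex and Lipschitz in $\xi$. It is non-decreasing in each $o_k$.

**Lemma 3.** *If $g$ has independent $N(0,2)$ coordinates, then*

$$\ln\mathbb E\,e^{\eta G_\tau(g)}\le C\eta r(\tau e^{-h}+\nu).$$

*Proof of Lemma 3.* Extend $g$ to an infinite i.i.d. sequence. For $p=1,2,4,\dots$, let $O_p=\max_{p/2<k\le p}o_k$. For $x\ge0$, the event $O_p>x$ forces one of the first $p$ partial sums to exceed $\frac p2(\bar b(p)+x)$ in absolute value. The maximal inequality for Gaussian sums gives

$$\Pr(O_p>x)\le2e^{-p(\bar b(p)+x)^2/16},\qquad\text{so}\qquad \mathbb EO_p^2\le\frac{32}{p}e^{-p\bar b(p)^2/16}.$$

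Let $\zeta(y)=y+y^{-1/2}$, which is at least $1$. Since $r^2=h/\nu$,

$$p\bar b(p)^2/16\ge4h\zeta(p/\nu)\ge2h+2\zeta(p/\nu).$$

Thus $\|O_p\|_{L^2}\le6e^{-h}p^{-1/2}e^{-\zeta(p/\nu)}$.

For $|s|\le1/2$ we have $y^se^{-\zeta(y)}\le C\min\{y,1/y\}$. The sum of this expression over $y=p/\nu$ is therefore bounded uniformly in $\nu$. Put $V=\sum_{k\le m}o_k^2$. Using $\nu^{-1/2}\le r$, we obtain

$$\big\|\max_ko_k\big\|_{L^2}\le\sum_p\|O_p\|_{L^2}\le Cre^{-h},$$

$$\Big\|\sum_ko_k\Big\|_{L^2}\le\sum_pp\|O_p\|_{L^2}\le C\sqrt\nu\le Cr\nu,$$

$$\mathbb EV\le\sum_pp\,\mathbb EO_p^2\le C.$$

As $G_\tau\le\tau\max_ko_k+\sum_ko_k$, it follows that

$$\|G_\tau\|_{L^2}\le Cr(\tau e^{-h}+\nu).\tag{8}$$

Hardy's inequality, $\sum_k\big(\frac1k\sum_{j\le k}y_j\big)^2\le4\sum_ky_k^2$, shows that $\sqrt V$ is $2$-Lipschitz in $g$ for the Euclidean norm. An $A$-Lipschitz function of independent $N(0,\sigma^2)$ variables exceeds its mean by $x$ with probability at most $e^{-x^2/(2A^2\sigma^2)}$ [5, Theorem 5.6].

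Hence $Y=(\sqrt V-\mathbb E\sqrt V)_+$ satisfies $\Pr(Y>x)\le e^{-x^2/16}$, and so $\mathbb Ee^{Y^2/32}\le2$. Since $V\le2\mathbb EV+2Y^2$, we get $\mathbb Ee^{V/64}\le C$.

Finally, $G_\tau\le V/(2\theta)+V/(4\theta)\le V/\theta$, so $2\eta G_\tau\le V/64$. By $e^x\le1+xe^x$ and Cauchy–Schwarz,

$$\mathbb Ee^{\eta G_\tau}\le1+\eta\|G_\tau\|_{L^2}\big(\mathbb Ee^{V/64}\big)^{1/2}.$$

Now apply (8). □

The next lemma combines all balls and actions without a union bound.

**Lemma 4.** *Suppose that $c_t=a$ in at most $\tau_{B,a}$ rounds of each ball $B$. Suppose also that $\tau_{B,a}$ is $\mathcal H_t$-measurable when $B$ is created in round $t$, and that $e^{-h}\sum_a\tau_{B,a}\le m_B$. Then*

$$R\le C\Phi+3K\gamma\sqrt T+\frac{128\sqrt T}{\gamma}\ln M.$$

*Here $M=\prod_{t\le T}Z_t$, where each $Z_t>0$ is determined by $\mathcal H_t$ and the agent's own score $s_t$, and $\mathbb E[Z_t\mid\mathcal H_t]\le1$.*

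*Proof of Lemma 4.* Fix a ball $B$ with parameters $r,m,\nu$. Let $k_a$ be the number of plays of $a$ in $B$ by round $T$. Let $\xi^a_1,\dots,\xi^a_{k_a}$ be their noise terms $s_t-\mu(a,x_t)$, and let $o^a_k$ be the corresponding overshoots. Set $o_k^a=0$ for $k=0$ and for $k>k_a$. Let $\bar G_{B,a}$ be expression (7) evaluated at these overshoots with $\tau=\tau_{B,a}$.

Any two contexts of $B$ are within $6r$ of each other. So in every round $t$ of $B$,

$$e_t(a)\le14r+b(k_t(a))+o^a_{k_t(a)}.$$

The contribution of that round to $R$ is thus at most

$$28r+2b(k_t(a_t))+q_t(a_t)+o^{a_t}_{k_t(a_t)}+\big(o^{c_t}_{k_t(c_t)}-q_t(c_t)\big).$$

We sum the last four terms over the rounds of $B$.

1. By concavity, $\sum_ak_a\le K\nu$ and $K\le rm$, we have $\sum_tb(k_t(a_t))\le K+32r\nu^{3/4}\sum_ak_a^{1/4}\le33rm$.
2. Each increment $\gamma/\sqrt s$ is collected at most once per action. Hence $\sum_tq_t(a_t)\le K\sum_{s\in B}\gamma/\sqrt s$.
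3. The overshoots of the played actions sum to at most $\theta\sum_ak_a+\sum_{a,k}(o_k^a-\theta)_+$.
4. Consider the rounds of $B$ with $k_t(a)=k$. In the $p$-th of them, $q_t(a)\ge p\theta$. If $c_t=a$ in $y_k$ of these rounds, they contribute at most $y_ko^a_k-\theta y_k^2/2$. Moreover, $\sum_ky_k\le\tau_{B,a}$.

A round of level $0$ contributes at most $1$. Summing over all rounds gives

$$R\le T_0+94\sum_Bm_Br_B+3K\gamma\sqrt T+\sum_{B,a}\bar G_{B,a}.\tag{9}$$

To bound the last sum, complete each noise sequence with independent $N(0,2)$ variables and average over them:

$$v^{B,a}_k=\mathbb E_g\exp\big(\eta\,G_{\tau_{B,a}}(\xi_1^a,\dots,\xi_k^a,g_{k+1},\dots,g_m)\big).$$

If round $t$ is the $k$-th play of $a$ in $B$, set $Z_t=v_k^{B,a}/v_{k-1}^{B,a}$. At level $0$, set $Z_t=1$.

For a convex function $\varphi$ and a centred variable $\xi\in[-1,1]$,

$$\mathbb E\varphi(\xi)\le\tfrac12\big(\varphi(1)+\varphi(-1)\big)\le\mathbb E\varphi(g_1).$$

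The second inequality follows from $\mathbb E|g_1|=2/\sqrt\pi\ge1$ and Jensen's inequality conditional on the sign of $g_1$. Given $\mathcal H_t$, the value $v_k^{B,a}$ is a convex function of $\xi_k^a$. Therefore $\mathbb E[Z_t\mid\mathcal H_t]\le1$.

The product telescopes to $M=\prod_{B,a}v_{k_a}^{B,a}/v_0^{B,a}$. Monotonicity of (7) gives $v^{B,a}_{k_a}\ge e^{\eta\bar G_{B,a}}$. Lemma 3 and the hypothesis on $\tau$ give $\sum_a\ln v_0^{B,a}\le C\eta\,m_Br_B$. Hence

$$\sum_{B,a}\bar G_{B,a}\le C\sum_Bm_Br_B+\eta^{-1}\ln M.$$

Substitute this into (9) and apply Lemma 2. □

*Proof of Theorem 1.* In each case we choose comparators that meet the hypotheses of Lemma 4.

- *General case.* Let $\mathbf c_t$ be an optimal joint action, and take $\tau_{B,a}=m_B$. The hypothesis holds because $Ke^{-h}\le1$.
- *Oblivious contexts.* Let $\mathbf c_t$ be optimal, with ties broken in a fixed way. The balls and comparators are then deterministic. Let $\tau_{B,a}$ be the exact number of rounds of $B$ with $c_t=a$.
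- *Aligned utility.* Let $c_{i,t}$ maximize the mean score at the centre of the current ball, or at $x_{i,t}$ if the level is $0$. Take $\tau_{B,a}=m_B$ for that action and $0$ for the others. In a round of $B$, this action is within $6r_B$ of the agent's best score. The utility is maximized by maximizing every score. By (2) and Lemma 2, the comparators therefore lose at most $72\sum_iw_i\Phi_i(K_i)$ in total.

In all cases, Lemmas 1 and 4 give

$$Reg_T\le\sum_iw_i\Big(C\Phi_i(K_ih_i)+3\sqrt{K_iTL}+128\sqrt{K_iT/L}\,\ln M_i\Big).$$

Let $p_i$ be proportional to $w_i\sqrt{K_i}$, with $\sum_ip_i=1$. Then $\mathbb E\prod_iM_i^{p_i}\le\sum_ip_i\mathbb EM_i\le1$. By Markov's inequality, $\sum_ip_i\ln M_i\le L$ with probability at least $1-\delta$, which proves (5). The bound in expectation follows from $\mathbb E\ln M_i\le0$. □

**Corollary 1.** *(i) For $T\ge2$ and $\delta=T^{-2}$, bound (5) is at most a universal constant times (1).*

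*(ii) If $N_r(\mathcal X_i)\le\beta r^{-d}$ for all $i$ and $r\le1$, then with probability at least $1-\delta$,*

$$Reg_T\le C\sum_iw_i\Big((\beta K_ih_i)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}+\sqrt{K_iT\ln(1/\delta)}\Big).$$

*The first term dominates whenever $\ln(1/\delta)\le(T/K_i)^{d/(d+2)}$.*

*Proof of Corollary 1.* For (i), fix an agent and $r'\in(0,1)$. Let $r$ be the smallest power of two above $r'$, so $r\le\min\{1,2r'\}$. By the AM–GM inequality,

$$rT+\sqrt{KTN_r\ln T}\le C\big(r'T+KN_r\ln T/r\big).$$

The left side bounds the confidence term up to a constant. If $K\le T$, then $h\le C\ln T$, so by (3) it also bounds $\Phi$. If $K>T$, use $\Phi\le T\le K$.

For (ii), take $r=(\beta Kh/T)^{1/(d+2)}$ in (3). If this exceeds $1$, use $\Phi\le T$. □

**Theorem 2.** *Let the scores be independent, and choose $h_i$ as in Theorem 1. With probability at least $1-\delta$, the shared tuning satisfies*

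$$Reg_T\le C\Big(\sum_iw_i\Phi_i(K_ih_i)+\Lambda(\delta)\Big).$$

*Proof of Theorem 2.* Use the same comparators. Agents in $I$ have $R_i\le T$. For the other agents, the weighted sum of the last two terms of Lemma 4 is

$$3\sqrt{TLW_I}+128\sqrt{TW_I/L}\,\ln\prod_{i\notin I}M_i.$$

Independence gives $\mathbb E[\prod_{i\notin I}Z_{i,t}\mid\mathcal H_t]\le1$, and hence $\mathbb E\prod_{i\notin I}M_i\le1$. Apply Markov's inequality. □

## 6 Lower Bounds

### 6.1 Oblivious Contexts

In this subsection $f^j=\alpha\sum_{i\in\mathcal C^j}u_i$, and the scores are independent Bernoulli variables. The algorithm may be randomized and may know the context sequence.

Let $\mathcal Y_i$ be the finite set of contexts of agent $i$. Let $\lambda_i$ be its doubling constant, so every closed ball in $\mathcal Y_i$ is covered by $\lambda_i$ balls of half the radius. In a $d$-dimensional normed space, $\lambda_i\le5^d$.

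**Theorem 3.** *Fix any groups, action sets, metric spaces and horizon, and let $\delta\le1/8$.*

*(i) For every context sequence and every algorithm, there are Lipschitz means such that, with probability greater than $\delta$,*

$$Reg_T\ge c\Big(\sum_i\frac{w_i\Phi_i(K_i)}{\ln(2\lambda_i)}+\Lambda(\delta)\Big).$$

*(ii) For some context sequence, the same holds with the right side replaced by $c\big(\sum_iw_i\Psi_i(K_i)+\Lambda(\delta)\big)$.*

We use standard change-of-measure arguments [12, Chapters 14–17]. They rest on the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. We also use

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)<4x^2\qquad(0<x\le\tfrac14).$$

**Lemma 5.** *Partition each $\mathcal Y_i$ into cells. Suppose each cell $\Gamma$ has a number $\rho_\Gamma\in(0,1]$ and is visited at most $4K_i/\rho_\Gamma^2$ times. For $x\in\Gamma$, put*

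$$\Delta_i(x)=\min\{\rho_\Gamma/12,\ D(x,\mathcal Y_i\setminus\Gamma)\},\qquad H=\sum_{i,t}w_i\Delta_i(x_{i,t}).$$

*Then every algorithm has an instance with $\mathbb E\,Reg_T\ge H/4$ and $\Pr(Reg_T\ge H/8)\ge1/7$.*

*Proof of Lemma 5.* Draw an independent uniform action $a_\Gamma$ for each cell. On $\Gamma$, set $\mu_i(a,x)=\frac12+\Delta_i(x)\mathbb 1\{a=a_\Gamma\}$. This is $1$-Lipschitz within a cell. For $x,y$ in different cells, both $\Delta_i(x)$ and $\Delta_i(y)$ lie in $[0,D(x,y)]$. So it is $1$-Lipschitz on $\mathcal Y_i$. Extend it to $\mathcal X_i$ by McShane's extension and truncation to $[0,1]$.

Fix a cell $\Gamma$ and the choices in all other cells. Let $P_a$ be the law of the interaction when $a_\Gamma=a$. Let $P_0$ be the law when all means on $\Gamma$ equal $1/2$. By the chain rule,

$$\frac1{K_i}\sum_a\mathrm{KL}(P_0\|P_a)\le\frac1{K_i}\cdot4\Big(\frac{\rho_\Gamma}{12}\Big)^2\cdot\frac{4K_i}{\rho_\Gamma^2}=\frac19 .$$

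By Pinsker's inequality, $a_\Gamma$ is played in any given visit with probability at most $1/K_i+\sqrt{1/18}<3/4$. Hence some instance has $\mathbb E\,Reg_T\ge H/4$. Since $Reg_T\le H$ always, the probability bound follows. □

The next lemma supplies the cells. Its first step adapts the radii of Mettu and Plaxton [3, 14]. Its second step adapts the random partitions of [6, 9].

**Lemma 6.** *For each agent there are cells as in Lemma 5 with $\sum_t\Delta(x_t)\ge c\,\Phi(K)/\ln(2\lambda)$.*

*Proof of Lemma 6.* For $x\in\mathcal Y$, let $n(x,r)$ count the rounds with $D(x_t,x)\le r$. Define

$$\rho(x)=\min\big\{1,\ \min\{r>0:n(x,r)\ge K/r^2\}\big\}.$$

By the triangle inequality, $\rho$ is $1$-Lipschitz.

For $\sigma>0$, scan $\mathcal Y$ in non-decreasing order of $\rho$. Keep a point $z$ if it is more than $\sigma\rho(z)$ from every point kept earlier. The resulting set $\mathcal Z_\sigma$ has two properties:

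- distinct $z,z'\in\mathcal Z_\sigma$ satisfy $D(z,z')>\sigma\max\{\rho(z),\rho(z')\}$;
- every $x$ has a point $z(x)\in\mathcal Z_\sigma$ with $\rho(z(x))\le\rho(x)$ and $D(x,z(x))\le\sigma\rho(x)$.

*Step 1: $\Phi(K)\le4\sum_t\rho(x_t)$.* Take $\sigma=2$ and the clusters $S_z=\{t:z(x_t)=z\}$. The distances to the centres sum to at most $2\sum_t\rho(x_t)$. Also,

$$\psi_K(|S_z|)\le\rho(z)|S_z|+\tfrac12\rho(z)\,n(z,\rho(z)).$$

This is immediate if $\rho(z)=1$. Otherwise it follows from $K\le\rho(z)^2n(z,\rho(z))$ and AM–GM. The first terms sum to at most $\sum_t\rho(x_t)$.

The balls of radius $\rho(z)$ about the points $z\in\mathcal Z_2$ are disjoint. Every $y\in\mathcal Y$ in such a ball has $\rho(y)\ge\rho(z)/2$, since otherwise $z(y)\ne z$ and $D(z,z(y))<2\rho(z)$. So the second terms also sum to at most $\sum_t\rho(x_t)$.

*Step 2: the cells.* Take $\sigma=1/8$. Order $\mathcal Z_\sigma$ uniformly at random, and independently draw $\omega$ uniformly from $[1/4,1/2]$. Assign $x$ to the first $z$ with $D(x,z)\le\omega\rho(z)$. Such a point exists because $D(x,z(x))\le\rho(z(x))/7$. Give the cell of $z$ the number $\rho(z)$. It is visited at most $n(z,\rho(z)/2)<4K/\rho(z)^2$ times.

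Fix $x$, and put $\epsilon=1/(32(1+6\ln\lambda))$ and $y_z=D(x,z)/\rho(z)$. Any $z\in\mathcal Z_\sigma$ with $y_z\le2/3$ satisfies $\rho(z)/3\le\rho(x)\le2\rho(z)$. These points lie within $2\rho(x)$ of $x$ and are more than $\rho(x)/16$ apart. There are thus at most $\lambda^6$ of them. List them by non-decreasing $y_z$.

If a point within $\epsilon\rho(x)$ of $x$ is assigned to $z$, then $\rho(x)\le\frac32\rho(z)+\epsilon\rho(x)$. This gives $\rho(x)\le2\rho(z)$, and so $y_z\le\omega+2\epsilon\le2/3$.

Let $z^*$ be the first point in the random order with $y_{z^*}\le\omega+2\epsilon$. If $y_{z^*}\le\omega-2\epsilon$, then all points within $\epsilon\rho(x)$ of $x$ are assigned to $z^*$. In that case $\Delta(x)\ge\epsilon\rho(x)$.

The $j$-th listed point can equal $z^*$ and violate this condition only if two independent events occur. First, $|y_z-\omega|\le2\epsilon$, which has probability at most $16\epsilon$. Second, it precedes the $j-1$ points listed before it, which has probability $1/j$. The total failure probability is at most $16\epsilon(1+6\ln\lambda)=1/2$.

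Hence some outcome has $\sum_t\Delta(x_t)\ge\frac\epsilon2\sum_t\rho(x_t)$, and Step 1 completes the proof. □

*Proof of Theorem 3.* The sum and the term $\Lambda(\delta)$ may be forced by different instances, at the cost of a factor $2$. Lemmas 5 and 6 give the sum in (i).

For the sum in (ii), fix an agent and put $r=\Psi(K)/(2T)$. The definition of $\Psi$ gives $N_r\ge r^2T/K$. We can therefore greedily choose $\lceil r^2T/K\rceil$ points more than $r/2$ apart. Visit them cyclically, so each is visited at most $K/r^2+1$ times. Lemma 5 with singleton cells and $\rho_\Gamma=r$ gives $H=\sum_iw_i\Psi_i(K_i)/24$.

It remains to force $\Lambda(\delta)$, which we do with means that ignore the context. Put $L'=\ln(1/(4\delta))\ge L/3$. Choose numbers $\Delta_i\in(0,1/8]$ with

$$32T\sum_i\Delta_i^2/K_i\le L'.\tag{10}$$

In instance $P$, action $1$ of agent $i$ has mean $\frac12+\Delta_i$, and its other actions have mean $\frac12$. Each agent has another action that is played at most $2T/K_i$ times in expectation. Instance $Q$ raises the mean of that action to $\frac12+2\Delta_i$. By (10), $\mathrm{KL}(P\|Q)<L'$.

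For every action sequence, the regrets in the two instances sum to at least $A:=T\sum_iw_i\Delta_i$. Apply the Bretagnolle–Huber inequality to the event that the regret in $P$ is at least $A/2$. In one of the two instances, the regret is then at least $A/2$ with probability greater than $\delta$.

If $\Delta_i=1/8$ for all $i$ satisfies (10), then $A\ge\Lambda(\delta)/8$. Otherwise, take $\Delta_i=\min\{1/8,\,sw_iK_i\}$ with $s$ chosen to make (10) an equality. Let $I=\{i:\Delta_i=1/8\}$. Then

$$A\ge\frac T8\sum_{i\in I}w_i,\qquad A\ge TsW_I,\qquad A\ge T\sum_i\frac{\Delta_i^2}{sK_i}=\frac{L'}{32s}.$$

The last two bounds give $A\ge\sqrt{TL'W_I/32}$. Hence $A\ge c\Lambda(\delta)$. □

Theorems 2 and 3 and inequality (3) give the minimax value.

**Corollary 2.** *For oblivious contexts, independent scores and $\delta\le1/8$, the smallest regret that can be guaranteed with probability $1-\delta$, over all Lipschitz utilities, means and context sequences, is*

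$$\Theta\Big(\sum_iw_i\Psi_i(K_i)+\Lambda(\delta)\Big),$$

*with universal constants.*

### 6.2 Adaptive Contexts

We finally check that the factor $\lceil\ln K_i\rceil$ in Theorem 1 cannot be dropped. A neighbour's context can switch an agent's actions on and off, as in sleeping bandits [11]. Adaptive menus are also known to increase regret in linear bandits [10].

**Theorem 4.** *Let $\mathcal X_i=[0,1]^{d_i}$ with the sup metric and $d_i\ge1$. Suppose every group has at least two agents. For all sufficiently large $T$, there are Lipschitz utilities, non-decreasing in the scores, for which every algorithm has an instance with adaptive contexts and*

$$\mathbb E\,Reg_T\ge c\sum_iw_iP_i,\qquad P_i=T\,(K_i\ln K_i/T)^{1/(d_i+2)}.$$

*Proof of Theorem 4.* Here $N_r\ge r^{-d_i}$, so $\Psi_i(K_i)\ge T(K_i/T)^{1/(d_i+2)}$ for $T\ge K_i$. Lemma 5 with the sequence of Theorem 3(ii) therefore handles the agents with $K_i<2^{24}$. It suffices to treat the remaining agents, which we call large.

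*Utilities.* Choose a set $I$ of large agents. Call a pair $(j,i)$ *active* if $i\in\mathcal C^j\cap I$ and $\mathcal C^j\not\subseteq I$. A uniformly random $I$ makes each pair with a large $i\in\mathcal C^j$ active with probability at least $1/4$. Fix $I$ such that

$$\sum_{(j,i)\text{ active}}\alpha P_i\ge\frac14\sum_{i\text{ large}}w_iP_i.$$

Put $\Delta_i=P_i/(5T)$. A *menu profile* is a tuple $(\mathcal M_i)_{i\in I}$ with $\mathcal M_i\subseteq\mathcal A_i$. Give the $J$ profiles the codes $1/J,2/J,\dots,1$. Let $\chi_{i,a}:[0,1]\to[0,1]$ be $J$-Lipschitz and equal to $\mathbb 1\{a\in\mathcal M_i\}$ at each code.

For agents outside $I$, every action has mean equal to the first coordinate of the context. The environment sets this coordinate to the code of the current profile. Set $f^j=0$ if $\mathcal C^j\subseteq I$. Otherwise, fix $\sigma(j)\in\mathcal C^j\setminus I$ and set

$$f^j=\frac\alpha2u_{\sigma(j)}+\alpha\sum_{i\in\mathcal C^j\cap I}\min\{\Delta_i,(u_i-\tfrac12)_+\}\,\chi_{i,a_i}(u_{\sigma(j)}).$$

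For large $T$ we have $J\sum_i\Delta_i\le1/2$. Then $f^j$ is non-decreasing and $\alpha$-Lipschitz in each score.

*Means and contexts.* Fix $i\in I$ and drop its index. Its contexts cycle through a $\Delta$-separated grid with at least $\Delta^{-d}$ points. Put $k_0=\ln K/(12\Delta^2)$. For large $T$, each point is visited at most $2T\Delta^d\le Kk_0/4$ times.

At each grid point, each action is independently *good* with probability $1/32$. Scores are independent Bernoulli variables, with mean $\frac12+\Delta$ for good actions and $\frac12$ otherwise. These means extend to Lipschitz functions.

The menu consists of the actions whose posterior probability of being good at the current point is at most $1/4$. Menus depend only on the observed history. The likelihood therefore factorizes, and the indicators of goodness remain independent under the posterior. An active pair earns $\alpha\Delta$ if the chosen action is good and in the menu, and $0$ otherwise. The algorithm thus earns at most $\alpha\Delta/4$ per round from this pair in expectation.

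*The optimal action.* Generate the scores of each action at each grid point in advance. Let $\pi_k$ be the posterior probability of goodness after the first $k$ of them. Then $\pi_k$ is a martingale with mean $1/32$, and $1/\pi_k$ is a submartingale.

Let $p_1$ be the law of $k$ scores of a good action, and let $\bar p$ be their law under the prior. By convexity, for $k\le k_0$,

$$\mathbb E[1/\pi_k]=32\sum\bar p^2/p_1\le32(1-4\Delta^2)^{-k}\le32e^{6\Delta^2k}\le32\sqrt K.$$

Apply Doob's inequality to both processes. With probability at least $1-\frac18-512/\sqrt K\ge\frac34$, we have $16/K\le\pi_k\le1/4$ for all $k\le k_0$. These events are independent across actions. By Hoeffding's inequality, at least $K/2$ of them occur with probability at least $1-e^{-K/8}$.

At most $K/4$ actions are played more than $k_0$ times at one point. So in any fixed round, with probability at least $1-e^{-K/8}$, the posterior probabilities of the menu actions sum to at least $4$. Given any history with this property, the menu contains a good action with probability at least $1-e^{-4}$.

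The agents in $I$ can be optimized separately. The optimal joint action therefore earns at least $3\alpha\Delta/4$ from each active pair in expectation. Each active pair contributes expected regret at least $\alpha T\Delta/2=\alpha P_i/10$. Summing over active pairs and fixing the worst draw of the means completes the proof. □

## 7 Conclusion

FL-UCB improves the main theorem of [13] under the same assumptions and with the same coordination step. It replaces covering numbers by the facility location cost of the observed contexts, removes $\log T$, and makes the price of confidence additive. For oblivious contexts and independent scores, its regret is minimax optimal at every failure probability $\delta\le1/8$. For adaptive contexts on cubes, its expected regret is minimax optimal at long horizons when every group has at least two agents.

The universal constants have not been optimized. The lower bound for an individual sequence loses the factor $\ln(2\lambda_i)$. All bounds are worst-case over the mean scores, so they complement the gap-dependent bounds of [15, 19].
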